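# Steepest Descent Methods with Momentum for Linear Systems: Exact Parameter Region & Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morshed, Ahmad and Noor-E-Alam proved linear convergence of *Stochastic Steepest Descent with Momentum* (SSDM). With condition number $\kappa$, their theorem needs momentum $\gamma<1/(2\kappa)$, and its convergence factor is no better than $1-1/\kappa$. For steepest descent, we determine exactly which constant relaxation and momentum parameters $(\omega,\gamma)$ give convergence on every positive definite system. For $\omega=1$ the answer is $\gamma\le1/2$. The region also contains the whole line $\omega=1+\gamma$, where we find the exact worst-case rate. At the best $\gamma$, it is the *Conjugate Gradient* rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We obtain the region, up to its boundary, for sampled blocks of eigenvectors as well. For arbitrary sketches, we give a closed-form step size with which every $\gamma<1$ yields monotone linear convergence under greedy and capped sampling.

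## 1 Introduction

We consider a consistent linear system and seek
$$x^*=\arg\min_{x\in\mathbb R^n}\|x-\hat x\|_G^2\quad\text{subject to}\quad Ax=b,$$
where $G\succ0$ and $\hat x$ are given. *Sketch & Project* methods (Gower and Richtárik, 2015) solve this problem through a sequence of small sketched systems. They include the Kaczmarz and coordinate descent methods.

Morshed et al. (2020) replaced the projection by an exact line search on the sketched residual. This brought classical *Steepest Descent* (SD) into the same family. They also selected sketches greedily and added the momentum term of Polyak (1964). Their experiments favor momentum near $0.4$. Their theorem, however, permits only momentum that vanishes as the conditioning worsens, and it guarantees no gain from it.

We ask how much momentum an exact line search can tolerate, and how much it can gain. The iteration is nonlinear, so the usual eigenvalue analysis of the heavy ball method does not apply. We answer both questions for SD, and then carry the main mechanism over to arbitrary sketches.

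### 1.1 Notation

We write $\|x\|_M^2=x^TMx$, $\langle x,y\rangle_M=x^TMy$ and $a^+=\max\{a,0\}$. Throughout, $0<\omega<2$, $0\le\gamma<1$ and $\bar\gamma=1-\gamma$. Constants denoted by $C$ do not depend on the iteration and may change from line to line.

### 1.2 Outline

Section 2 reviews earlier work and lists our contributions. Sections 3 and 4 give the setting and the algorithms. Section 5 states the results, Section 6 treats special cases, and Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminaries & Our Contributions

**The SSDM theorem.** The momentum theorem of Morshed et al. (2020) starts from $x_0=x_1$. It contracts a Lyapunov function by a factor that is at least a certain sum $\phi_1+\phi_2$, assumed to be below one. Their formulas imply
$$\phi_1+\phi_2\ge1+4\gamma-\omega(2+\gamma-\omega)/\kappa\ge1+2\gamma-1/\kappa .$$
Hence $\gamma<1/(2\kappa)$, and the factor is at least $1-1/\kappa$. The squared-error bounds of Loizou and Richtárik (2020) and Su et al. (2023) have the same two limitations.

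**Acceleration.** For independent sampling, acceleration is known for tuned Nesterov schemes (Gower et al., 2018) and for fixed-step momentum with large batches (Garg and Dereziński, 2026). If both the step and the momentum are adapted, one recovers *Conjugate Gradient* (CG) or a variant of it (Bhaya and Kaszkurewicz, 2004; Goujaud et al., 2022; Zeng et al., 2023). In particular, three-term CG is SD with varying parameters $\omega_k=1+\gamma_k$. None of these results covers exact line search with constant parameters.

**Adaptive steps with constant momentum.** Polyak-type steps for the heavy ball method were studied by Wang et al. (2023), Oikonomou and Loizou (2024), and Gower et al. (2025). The last work projects the standard auxiliary sequence of Ghadimi et al. (2015). Our new step reflects that sequence instead.

### 2.1 Summary of Our Contributions

**Exact Parameter Region.** Theorem 5 classifies all constant pairs $(\omega,\gamma)$ for SD, including the boundary cases. Theorem 7 treats sampled spectral sketches.

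**Optimal Rate.** Theorem 6 reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$ for SD, with the sharp factor and constant parameters.

**Every Momentum for Every Sketch.** Theorem 8 covers all metrics, sketches and sampling rules of Morshed et al., after a change of step size.

| Sketches | Step | Momentum | Iteration bound, up to logarithms |
|---|---|---|---|
| any (Morshed et al.) | $\omega\alpha_k$ | $\gamma<1/(2\kappa)$ | $\kappa$ at best |
| one | $\alpha_k$ | exactly $\gamma\le1/2$ | linear convergence |
| one | $(1+\gamma)\alpha_k$ | all $\gamma<1$ | $\sqrt\kappa$ at the best $\gamma$ |
| any, greedy rule | balanced | all $\gamma<1$ | $\kappa+1/\bar\gamma$ |
| $\varepsilon$-close | balanced | $\bar\gamma\ge22\varepsilon$ | $\sqrt\kappa+\varepsilon\kappa$ at the best $\gamma$ |

Three proof ideas are borrowed. The induction over eigencomponents is due to Raydan (1993). Comparison with an extremal half-oscillation is classical for planar switched systems (see Margaliot, 2006). Orthogonality of consecutive residuals was used for inexact CG by Golub and Ye (1999).

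## 3 Technical Tools

**Functions $f_i$.** Fix $B\succ0$ and sketching matrices $S_1,\dots,S_q$. Define
$$H_i=S_i(S_i^TAB^{-1}A^TS_i)^\dagger S_i^T,\qquad f_i(x)=\tfrac12\|Ax-b\|_{H_i}^2,\qquad\nabla^Gf_i=G^{-1}\nabla f_i,$$
$$T_i=G^{-1/2}A^TH_iAG^{-1/2},\qquad r_k=G^{1/2}(x_k-x^*),\qquad\mu_2=\max_i\lambda_{\max}(T_i).$$
Then $2f_i(x_k)=r_k^TT_ir_k$.

**Assumptions.** We assume that $\sum_iT_i$ is positive definite on $\mathrm{Range}(G^{-1/2}A^T)$ and that $r_0,r_1$ lie in this space. All later errors stay there, and we restrict all operators to it.

**Sampling rules.** We consider rules for choosing $i_k$ such that, for some $\lambda>0$,
$$\mathbb E[2f_{i_k}(x_k)\mid\text{past}]\ge\lambda\|r_k\|^2,\tag{1}$$
and we put $\kappa=\mu_2/\lambda$. The *greedy rule* draws a fresh uniform subset of $\tau$ indices and picks the largest $f_i(x_k)$ in it. It satisfies (1), as does the capped rule of Morshed et al., because both do at least as well as uniform sampling in conditional mean.

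**Steepest descent.** The SD case is $q=1$. We write $T=T_1$ and take $\kappa=\lambda_{\max}(T)/\lambda_{\min}(T)$. Every $T\succ0$ occurs, with $A=B=S_1=T$ and $G=I$. Put $\rho_0=(\kappa-1)/(\kappa+1)$. The Kantorovich inequality states
$$\|v\|^4\ge(1-\rho_0^2)\,\|v\|_T^2\,\|v\|_{T^{-1}}^2.\tag{2}$$

## 4 Algorithms

### 4.1 Stochastic Steepest Descent with Momentum (SSDM)

For $k\ge1$, the method of Morshed et al. is
$$x_{k+1}=x_k-\omega\alpha_k\nabla^Gf_{i_k}(x_k)+\gamma(x_k-x_{k-1}),\qquad\alpha_k=\frac{r_k^TT_{i_k}^2r_k}{r_k^TT_{i_k}^3r_k}.\tag{3}$$
Here $\alpha_k$ is the exact line search step for $f_{i_k}$. If the gradient vanishes, its value is immaterial. We call the case $q=1$ *SDM*.

### 4.2 Balanced SSDM

This method starts from $x_0=x_1$ and replaces $\omega\alpha_k$ in (3) by
$$\hat\alpha_k=\frac{\big[(1+\gamma)\|Ax_k-b\|_{H_{i_k}}^2-2\gamma\langle Ax_k-b,\,Ax_{k-1}-b\rangle_{H_{i_k}}\big]^+}{\|\nabla^Gf_{i_k}(x_k)\|_G^2},\tag{4}$$
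where $0/0=0$. It needs one extra sketched residual and no spectral information.

## 5 Convergence Theory

**Definition 1.** Let $Y_0=Y_1=1$ and $Y_{k+1}=(1+\gamma-\omega)Y_k-\gamma Y_{k-1}$. Let $N=\sup\{k:Y_1,\dots,Y_k>0\}$. The *overshoot* is
$$R=\frac{\omega}{\bar\gamma}\sum_{k=1}^NY_k-1 .$$
Also, let $\rho<1$ be the largest modulus of a root of $t^2-(1+\gamma)\rho_0t+\gamma$.

Summing the recurrence gives $Y_{j+1}-\gamma Y_j=\bar\gamma-\omega\sum_{k=1}^jY_k$. Since $Y_k\to0$, we have $R=0$ if $N=\infty$. Otherwise
$$\bar\gamma R=\gamma Y_N-Y_{N+1}\ge0.\tag{5}$$
Thus a unit error that receives $N$ full steps, and then moves by momentum alone, tends to $-R$. The identity $Y_k-Y_{k+1}=\gamma(Y_{k-1}-Y_k)+\omega Y_k$ shows that $Y_k>Y_{k+1}$ for $1\le k\le N$.

For $\omega\ge1$ we have $N=1$, and $R\le1$ means $\omega+2\gamma\le2$. For $\gamma=0$ we always have $R<1$.

**Technical results.** The first two lemmas give convergence. The third is used to construct divergence.

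**Lemma 2.** *Let $t_-\in[0,1]$ and $\vartheta=\bar\gamma+(\gamma-\omega t_-)^+$, and assume $\vartheta R<1$. There is $C_0$ such that, for all $t_k\in[t_-,1]$ and all $K$, every solution of*
$$y_{k+1}=(1+\gamma-\omega t_k)y_k-\gamma y_{k-1}+e_k$$
*satisfies $\sum_{k=1}^Kt_k|y_k|\le C_0\big(|y_0|+|y_1|+\sum_{k=1}^K|e_k|\big)$.*

**Lemma 3.** *Suppose that $F_k\ge0$ and*
$$F_{k+1}+2\gamma F_k+\gamma^2F_{k-1}\le(1+\gamma)^2\rho_0^2F_k+e_k\qquad(k\ge1).\tag{6}$$
*If $e_k=O(k\gamma^k)$, then $\limsup F_k^{1/(2k)}\le\rho$. If $e_k\le2\gamma^{k+1}F_0$ and $F_1\le\rho_0^2F_0$, then $F_k\le(k+1)^2\rho^{2k}F_0$.*

**Lemma 4.** *Assume $0<|1+\gamma-\omega|<2\sqrt\gamma$. There are arbitrarily large $M$ with the following property.*

*Let $y_0,\dots,y_M$ be a nonzero solution of $y_{k+1}=(1+\gamma)y_k-\gamma y_{k-1}$ that depends smoothly on $\xi$ in a compact interval. Then there are $D=\mathrm{diag}(1,\beta)\succ0$, independent of $\xi$, and nonzero $w_1,\dots,w_{M-1}\in\mathbb R^2$, continuous in $\xi$, such that with $w_0=w_M=0$,*
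$$w_{k+1}-(1+\gamma)w_k+\gamma w_{k-1}+\omega\,\frac{y_k^2+\|w_k\|^2}{w_k^TDw_k}\,Dw_k=0\qquad(0<k<M).\tag{7}$$
*The Jacobian of (7) with respect to $w$ is invertible at this solution.*

**Theorem 5 (exact region).** *SDM converges for every $T\succ0$ and every $x_0=x_1$ if and only if at least one of the following holds:*
$$\text{(i) }R\le1,\qquad\text{(ii) }\omega=1+\gamma,\qquad\text{(iii) }\omega\ge(1+\sqrt\gamma)^2 .$$
*In these cases it converges linearly from every pair $x_0,x_1$. In all other cases, there are a diagonal $3\times3$ matrix $T\succ0$ and a start $x_0=x_1$ with $\limsup\|r_k\|^{1/k}>1$.*

**Remark.** The region does not depend on $\kappa$. For $\gamma>1/3$ the line (ii) is isolated: every nearby pair off the line diverges on some system.

**Theorem 6 (exact rate).** *Let $\omega=1+\gamma$. From every pair $x_0,x_1$, SDM satisfies $\limsup\|r_k\|^{1/k}\le\rho$. For every $\gamma$ and $\kappa$, a $2\times2$ system gives equality. If $x_1$ is obtained from $x_0$ by one ordinary SD step, then*
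$$\|r_k\|_T\le(k+1)\,\rho^k\,\|r_0\|_T .$$
*In particular,*
$$\gamma=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\quad\text{gives}\quad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Remark.** The number $\rho$ is the rate of the heavy ball method with momentum $\gamma$ and the best constant step. The line search attains it without knowing any eigenvalue. It beats the SD rate $\rho_0$ for all $0<\gamma<\rho_0^2$. For fixed $\gamma$ and $\kappa\to\infty$, the speedup tends to $(1+\gamma)/(1-\gamma)$. At the best $\gamma$, it equals the optimal dimension-independent factor for Krylov methods.

We call the sketches *spectral* if $T_i=TP_i$, where $T\succ0$ and the $P_i$ are coordinate projections in one eigenbasis of $T$. This happens when $A=B\succ0$, $G=I$, and each $S_i$ is a block of these eigenvectors.

**Theorem 7 (spectral sketches).** *If $R<1$, then $\mathbb E\|r_k\|^2$ decays linearly for SSDM with any spectral sketches and any rule satisfying (1). If $R>1$, this fails for some spectral sketches with uniform sampling.*

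**Theorem 8 (arbitrary sketches).** *For any $G$, $B$, sketches and $\gamma\in[0,1)$, the error $\|r_k\|$ of Balanced SSDM never increases. Under (1), the following hold.*

*(a) For every rule,*
$$\mathbb E\|r_{k+1}\|^2\le\Big(1-\frac{1-\gamma^2}{4\kappa}\Big)^k\|r_0\|^2 .$$

*(b) For the greedy rule with any $\tau$,*
$$\mathbb E\|r_{k+1}\|^2\le\frac2{\bar\gamma}\Big(1-\frac1{\kappa+1/\bar\gamma}\Big)^k\|r_0\|^2 .$$

*(c) If $(1-\varepsilon)W\preceq T_i\preceq(1+\varepsilon)W$ for all $i$, where $W\succ0$ and $\varepsilon\le\bar\gamma/22$, then almost surely*
$$\|r_{k+1}\|^2\le\frac{12}{\bar\gamma^2}\Big(1-\frac13\min\Big\{\bar\gamma,\frac1{\bar\gamma\kappa}\Big\}\Big)^k\|r_0\|^2 .$$

*(d) If $q=1$, then $\limsup\|r_k\|^{1/k}\le\rho$.*

**Remark.** Part (b) keeps an iteration bound of order $\kappa$, up to logarithms, for all $\gamma\le1-1/\kappa$. Part (c) shows that the acceleration survives a perturbation of the sketches. Acceleration is claimed only in (c) and (d).

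## 6 Special Cases Discussion

**Steepest Descent Method.** For $\omega=1$, Theorem 5 gives convergence on every positive definite system exactly when $\gamma\le1/2$.

**Heavy Ball with Exact Line Search.** Let $q=1$ and $x_0=x_1$, and choose $a$ to minimize
$$f_1\big(x_k+\gamma(x_k-x_{k-1})-a\nabla^Gf_1(x_k)\big).$$
The first step is an SD step, and consecutive gradients are $G$-orthogonal. Hence $a=(1+\gamma)\alpha_k$ at all later steps. Theorem 6 gives $f_1(x_{k+1})\le(k+1)^2\rho^{2k}f_1(x_0)$.

**Heavy Ball with the Polyak Step.** The substitution $r\mapsto T^{-1/2}r$ turns the step $f_1/\|\nabla^Gf_1\|_G^2$ into SDM with $\omega=1/2$. If $\gamma\ge1/2$, then $N=2$ and $R=3/(4\bar\gamma)-1$. If $\gamma<1/2$, then either $R=0$ or $\bar\gamma R=\gamma Y_{N-1}-Y_N/2\le\gamma$. This method therefore converges on all strongly convex quadratics exactly when $\gamma\le5/8$.

**Momentum Sampling Kaczmarz Motzkin.** Take $G=B=I$, and let $S_i$ select the row $a_i^T$. Then (4) is the Kaczmarz step with relaxation
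$$\Big[1+\gamma-2\gamma\,\frac{a_i^Tx_{k-1}-b_i}{a_i^Tx_k-b_i}\Big]^+ .$$
Theorem 8(b) applies for every sample size and every $\gamma<1$.

## 7 Conclusions

For steepest descent, we replaced the sufficient condition of Morshed et al. by a necessary and sufficient one, and showed that constant parameters attain the CG factor. For arbitrary sketches, the balanced step removes the restriction on momentum. We have not determined the exact region of constant parameters for noncommuting sketches, nor the sharp rates in regions (i) and (iii).

## Appendix: Proofs

We use the following observation twice. Suppose that $F_k\ge0$ and, for all large $k$,
$$\Sigma_k:=\sum_{l\ge k}F_l\le C(F_k+F_{k-1}).\tag{8}$$
Then $\Sigma_{k+1}\le C(\Sigma_{k-1}-\Sigma_{k+1})$, so $F_k$ decays linearly.

### Proof of Lemma 2

By superposition we may assume $e_k=0$. Put $z_k=(y_k-\gamma y_{k-1})/\bar\gamma$. Then
$$z_{k+1}=z_k-(\omega/\bar\gamma)t_ky_k,\qquad y_{k+1}=\gamma y_k+\bar\gamma z_{k+1}.$$
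It suffices to bound the total variation of $z$. A *run* is a maximal block of indices $k\ge1$ on which $y_k$ has one strict sign. The sequence $z$ changes only during runs, and it is monotone on each. By symmetry, consider a positive run and number its indices from $1$. Throughout it, $y_k\le\max\{y_1,z_1\}$.

If the run is infinite, then $z_k\ge0$, since otherwise $y_k$ would eventually become negative. Its variation is then at most $z_1$. If it ends at $L$, then $\bar\gamma z_{L+1}=(1-\omega t_L)y_L-\gamma y_{L-1}$. For a run beginning at the initial index, this bounds its variation and final value by $C(|y_0|+|y_1|)$.

Every other finite positive run has $y_0\le0$ and $y_{L+1}\le0$. Hence $0<y_1\le\bar\gamma z_1$ and $z_{L+1}\le0$. The identity $y_{k+1}=(\gamma-\omega t_k)y_k+\bar\gamma z_k$ gives $y_k\le\vartheta z_1$ on the run. For $0\le j\le\min\{L,N\}$, put
$$\mathcal W_j=Y_{j+1}y_{L+1-j}-\gamma Y_jy_{L-j}.$$
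Then $\mathcal W_0=\bar\gamma z_{L+1}$. With $k=L+1-j$, the two recurrences give
$$\mathcal W_{j-1}-\mathcal W_j=\omega(1-t_k)Y_jy_k\ge0 .$$
If $L>N$, then $Y_{N+1}\le0$ and (5) give $\mathcal W_0\ge\mathcal W_N\ge-\bar\gamma R\vartheta z_1$. If $L\le N$, then
$$\mathcal W_0\ge\mathcal W_L=\bar\gamma Y_Lz_1-(Y_L-Y_{L+1})y_1\ge\bar\gamma Y_{L+1}z_1\ge-\bar\gamma^2Rz_1 .$$
Since $\bar\gamma\le\vartheta$, both cases give $|z_{L+1}|\le\vartheta Rz_1$. The initial values of $|z|$ on successive runs therefore decrease geometrically. Each such run has variation at most twice its initial value, and summing proves the lemma. ∎

### Proof of Lemma 3

Let $\rho'\le\rho$ be the modulus of the other root. Then $\rho\rho'=\gamma$ and $\rho+\rho'\ge(1+\gamma)\rho_0$. For $E_k=F_{k+1}-\rho'^2F_k$, inequality (6) gives
$$E_k\le\rho^2E_{k-1}+e_k,\qquad F_{k+1}\le\rho^2F_k+E_k .$$
Since $\gamma\le\rho^2$, the first claim follows.

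Under the second hypothesis, $E_0\le(\rho^2+2\rho\rho')F_0\le3\rho^2F_0$. Hence $E_k\le(2k+3)\rho^{2k+2}F_0$. The second claim follows by induction, since $(k+1)^2+2k+3=(k+2)^2$. ∎

### Proof of Lemma 4

*Step 1: change of variables.* Put
$$\chi=\frac{1+\gamma-\omega}{2\sqrt\gamma},\qquad\Gamma=\frac{1+\gamma}{2\sqrt\gamma},\qquad\theta=\frac\pi M,\qquad\nu=\cos\theta,\qquad s_k=\sin k\theta .$$
For large $M$ we have $0<|\chi|<\nu<1<\Gamma$. On sequences vanishing at $0$ and $M$, define $(\mathcal Lp)_k=p_{k+1}+p_{k-1}-2\nu p_k$. This operator is symmetric, and its kernel is spanned by $s$. Introduce coordinates $(\delta,p,p')$ for $w$ by
$$w_k=\delta^{-1/2}\gamma^{k/2}\big(\sqrt{\nu+\chi}\,p_k,\ (-1)^k\sqrt{\nu-\chi}\,p'_k\big),\qquad p_1=s_1 .$$
Let $\alpha_k$ denote the fraction in (7), and set
$$a_k=\Gamma-\frac{\omega\alpha_k}{2\sqrt\gamma},\qquad a'_k=\frac{\omega\beta\alpha_k}{2\sqrt\gamma}-\Gamma,\qquad\psi_k=\frac{\omega\gamma^{-k}y_k^2}{2\sqrt\gamma}.$$
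With entrywise products, (7) becomes
$$\mathcal Lp=2(a-\nu)p,\qquad\mathcal Lp'=2(a'-\nu)p',\tag{9}$$
$$\Gamma+a'=\beta(\Gamma-a),\qquad(\nu+\chi)(a-\chi)p^2-(\nu-\chi)(a'+\chi)p'^2+\delta\psi=0.\tag{10}$$
At $\delta=0$ this system has the solution
$$p=p'=s,\qquad a=a'=\nu,\qquad\beta=\beta_0:=\frac{\Gamma+\nu}{\Gamma-\nu}.$$
Nearby, (10) determines $a,a'$ smoothly. Then (9) is a square system in $(\beta,p,p')$ with parameters $(\delta,\xi)$.

*Step 2: linearization.* Let dots denote a kernel vector of its Jacobian at this solution. Then
$$\mathcal L(\beta_0\dot p+\dot p')=2\dot\beta(\Gamma-\nu)s .$$
Pairing with $s$ gives $\dot\beta=0$, and so $\dot a'=-\beta_0\dot a$. For $v=\dot p-\dot p'$, equations (9) and (10) give
$$\mathcal Lv=2(1+\beta_0)\dot as,\qquad[\nu+\chi+\beta_0(\nu-\chi)]\,\dot as=-2(\nu^2-\chi^2)v .$$
Eliminating $\dot a$, and writing $K=2(1+\gamma)/\omega>1$, we obtain
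$$v_{k+1}+v_{k-1}=2\tilde\nu(\theta)v_k,\qquad v_0=v_M=0,\qquad\tilde\nu(\theta)=(1-K)\cos\theta+\frac{K\chi^2}{\cos\theta}.\tag{11}$$
If (11) forces $v=0$, then $\dot a=0$ and $\mathcal L\dot p=0$. Since $\dot p_1=0$, the kernel is then trivial.

*Step 3: choice of $M$.* Suppose that (11) has a nonzero solution for all large $M$. Then $\tilde\nu(\pi/M)=\cos(\pi j_M/M)$ for integers $0<j_M<M$, so $\tilde\nu(0)\ge-1$. Also $\tilde\nu(0)<1$, $\tilde\nu'(0)=0$ and $\tilde\nu''(0)>0$. Therefore $\Theta=\arccos\tilde\nu$ is given by a convergent power series for small $\theta\ge0$, even if $\tilde\nu(0)=-1$.

It follows that $j_M=M\Theta(\pi/M)/\pi$ is an affine function of $M$ plus an $O(1/M)$ remainder. Its second differences are integers tending to zero. Thus $j_M$ is eventually affine, the remainder vanishes, and $\Theta$ is affine. This makes $\tilde\nu=\cos\Theta$ entire. But $\tilde\nu$ has a pole at $\pi/2$, because $\chi\ne0$.

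So the Jacobian is invertible for infinitely many $M$. Fix such an $M\ge4$. The implicit function theorem gives a smooth solution $(\beta,p,p')(\delta,\xi)$ for small $|\delta|$, uniformly in $\xi$.

*Step 4: making $\beta$ independent of $\xi$.* With $\varphi_k=p_k/s_k$, summation gives the discrete Picone identity
$$Q(p):=\sum_{k=1}^{M-1}s_k^2\frac{(\mathcal Lp)_k}{p_k}=\sum_{k=1}^{M-2}s_ks_{k+1}\frac{(\varphi_{k+1}-\varphi_k)^2}{\varphi_k\varphi_{k+1}}.$$
By (9) and (10),
$$\beta Q(p)+Q(p')=2(\beta-\beta_0)(\Gamma-\nu)\sum_ks_k^2 .$$
Hence $\beta=\beta_0+c(\xi)\delta^2+O(\delta^3)$ with $c(\xi)\ge0$.

Suppose $c(\xi)=0$. Then $\partial_\delta p$ and $\partial_\delta p'$ are multiples of $s$ at $\delta=0$. By (9), $\partial_\delta a=\partial_\delta a'=0$ there. By (10), $\psi$ is then a multiple of $s^2$, so $\gamma^{-k/2}|y_k|=c's_k$ for $0<k<M$. The recurrence for $y$ at $k=2$ gives
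$$2\Gamma c's_2\le c'(s_1+s_3)=2\nu c's_2 .$$
Thus $c'=0$ and $y=0$, a contradiction.

So $c(\xi)>0$, and $\partial_\delta\beta>0$ for small $\delta>0$, uniformly in $\xi$. Fix $\beta$ slightly above $\beta_0$ and solve for $\delta(\xi)>0$. This gives $w$. A kernel vector of the Jacobian at fixed $\beta$ must be tangent to the solution curve parametrized by $\delta$. It vanishes because $\partial_\delta\beta\ne0$. ∎

### Proof of Theorem 5

Put $u_k=Tr_k$ and $c_k=\langle u_k,u_{k+1}\rangle$. SDM reads
$$u_{k+1}=(1+\gamma)u_k-\gamma u_{k-1}-\omega\alpha_kTu_k,\qquad\alpha_k=\|u_k\|^2/\|u_k\|_T^2.\tag{12}$$
Pairing with $u_k$ gives
$$c_k+\gamma c_{k-1}=(1+\gamma-\omega)\|u_k\|^2.\tag{13}$$

*Case (i).* We also cover spectral sketches with $R<1$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $T$, and let $\sigma$ be its condition number. Let $I_k$ be the set of coordinates selected at step $k$. Put $t_{j,k}=\alpha_k\lambda_j\in[1/\sigma,\sigma]$ for $j\in I_k$, and $t_{j,k}=0$ otherwise. The line search condition is
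$$\sum_{j\in I_k}(1-t_{j,k})u_{j,k}^2=0.\tag{14}$$

Coordinate $j$ satisfies the recurrence of Lemma 2 with gains $\hat t_{j,k}=\min\{t_{j,k},1\}$ and forcing $e_k=-\omega(t_{j,k}-1)^+u_{j,k}$. For SDM take $t_-=1/\sigma$, so that $\vartheta<1$ unless $\gamma=0$. For spectral sketches take $t_-=0$. In both cases $\vartheta R<1$.

Let $\delta=1/(4C_0)$. If $t_{j,k}>1+\delta$, then (14) gives $\delta u_{j,k}^2\le\sum_{l\in I_k,\,l<j}u_{l,k}^2$. Hence, in all cases,
$$|e_k|\le2\delta\,\hat t_{j,k}|u_{j,k}|+2\sigma^2\delta^{-1/2}\sum_{l<j}\hat t_{l,k}|u_{l,k}| .$$
For $U_j=\sum_{k=1}^K\hat t_{j,k}|u_{j,k}|$, Lemma 2 yields
$$U_j\le C_0(|u_{j,0}|+|u_{j,1}|)+\tfrac12U_j+C\sum_{l<j}U_l .$$
Induction on $j$ gives $\sum_k\|T_{i_k}r_k\|\le C(\|r_0\|+\|r_1\|)$ on every path. Apply this from time $k$, square, and use $2f_i(x_l)\le\|T_ir_l\|^2/\lambda_1$ and (1). We obtain (8) for $F_k=\mathbb E\|r_k\|^2$.

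*Case (ii).* This follows from Theorem 6.

*Case (iii).* By case (i), we may assume $\gamma>0$. Call $k$ *good* if $c_k\le-\sqrt\gamma\|u_k\|^2$. If $k\ge1$ is not good, then (13) gives $\|u_k\|^2<-\sqrt\gamma\,c_{k-1}$. By Cauchy–Schwarz, $|c_{k-1}|<\sqrt\gamma\|u_{k-1}\|^2$. Thus $k-1$ is not good either, and $\|u_k\|^2<\gamma\|u_{k-1}\|^2$.

If no index is good, this proves linear convergence. Otherwise all large indices are good. For $v_k=r_k-\gamma r_{k-1}$ we have $v_{k+1}=v_k-\omega\alpha_ku_k$. So, for large $k$,
$$\|v_k\|_T^2-\|v_{k+1}\|_T^2=\omega\alpha_k\big[(2-\omega)\|u_k\|^2-2\gamma c_{k-1}\big]\ge\frac{\omega(2-\omega)}\kappa\|r_k\|_T^2 .$$
Summing gives (8) for $F_k=\|r_k\|_T^2$.

*Divergence.* Suppose that (i)–(iii) all fail. Then $\gamma>0$ and $N<\infty$. If $\omega\le(1-\sqrt\gamma)^2$, the recurrence for $Y$ has real roots $t_1,t_2\in(0,1)$. Then $Y_{k+1}-t_1Y_k=t_2^k(1-t_1)>0$, which gives $N=\infty$. Hence $\omega>(1-\sqrt\gamma)^2$, and Lemma 4 applies.

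We take $T=\mathrm{diag}(\epsilon,1,\beta)$ with small $\epsilon$ and build the orbit in rounds of length $P=N+M-1$. Each round has $N$ long steps, which make the first coordinate overshoot. It then has $M-1$ short steps, governed by the other two coordinates.

In round $\ell\ge0$, write the normalized gradients as
$$u_{\ell,k}=(y_{\ell,k},w_{\ell,k})\in\mathbb R\times\mathbb R^2\quad(1\le k\le P),\qquad y_{\ell,1}=1,\qquad w_{\ell,k}=\epsilon\eta_{\ell,k}\quad(k\le N).$$
Join the rounds with unknown multipliers $\Lambda_\ell$:
$$u_{0,0}=u_{0,1},\qquad u_{\ell,P+1}=\Lambda_\ell u_{\ell+1,1},\qquad u_{\ell+1,0}=u_{\ell,P}/\Lambda_\ell .$$
Each round has $3P$ unknowns and the $3P$ equations (12). Omitting indices, the steps are
$$\epsilon\alpha=\frac{y^2+\epsilon^2\|\eta\|^2}{y^2+\epsilon\,\eta^TD\eta}\quad(k\le N),\qquad\alpha=\frac{y^2+\|w\|^2}{\epsilon y^2+w^TDw}\quad(k>N).$$
For $k\le N$ we have $\alpha Dw=(\epsilon\alpha)D\eta$. Thus the equations extend smoothly to $\epsilon=0$, where they split into three successive blocks.

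1. The first coordinate follows the unforced recurrence of Lemma 2, with $t_k=1$ for $k\le N$ and $t_k=0$ afterwards. It starts from $(y_0,y_1)=(\xi,1)$. The multiplier is $\Lambda(\xi)=y_{P+1}$, and the next value of $\xi$ is $\Phi(\xi)=y_P/y_{P+1}$.

   As $M\to\infty$, the affine functions $y_P(\xi)$ and $y_{P+1}(\xi)$ both tend to $(y_{N+1}-\gamma y_N)/\bar\gamma$. At $\xi=1$ this equals $-R<-1$. Choose a small compact interval $\Xi$ centered at $1$, and then a large $M$ from Lemma 4. On $\Xi$ we have $y_1,\dots,y_N>0$, $\Lambda<-1$, $\Phi(\Xi)\subseteq\Xi$ and $|\Phi'|\le1/2$. Starting from $\xi_0=1$ solves this block in all rounds.

2. The remaining equations for the short steps are (7). Lemma 4 solves them with one $\beta$ for all $\xi\in\Xi$.

3. The remaining equations for the long steps determine each $\eta_{\ell,k}$ linearly, with coefficient $\omega D$.

The values of this solution lie in a compact set on which all denominators are nonzero. Each round involves only its neighbors, and all rounds after the first have the same equations. The equations therefore define a $C^1$ map, near this solution, on the Banach space of bounded sequences of unknowns.

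Its derivative at $\epsilon=0$ is block triangular. The first block has a bounded inverse by forward substitution, since $|\Phi'|\le1/2$. The second has one by Lemma 4 and compactness. The third is $\omega D$.

The implicit function theorem gives a solution for small $\epsilon>0$ with $\inf_\ell|\Lambda_\ell|>1$. Since (12) is invariant under scaling, $u_{\ell P+k}=\Lambda_0\cdots\Lambda_{\ell-1}u_{\ell,k}$ is an SDM orbit. It has $u_0=u_1$, and $\|u_{\ell P+1}\|$ grows geometrically. ∎

### Proof of Theorem 6

Let $F_k=\|r_k\|_T^2$ and $J_k=F_k-\langle r_{k+1},r_{k-1}\rangle_T$. The iteration is
$$r_{k+1}+\gamma r_{k-1}=(1+\gamma)(r_k-\alpha_ku_k).\tag{15}$$
By (2), $\|r_k-\alpha_ku_k\|_T^2\le\rho_0^2F_k$. Taking squared $T$-norms in (15) gives (6) with $e_k=2\gamma J_k$.

Now use the $T$-inner product. Pair (15) at time $k$ with $r_{k-1}$, pair (15) at time $k-1$ with $r_k$, and subtract:
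$$J_k-\gamma J_{k-1}=(1+\gamma)(\alpha_k-\alpha_{k-1})c_{k-1}\qquad(k\ge2).$$
By (13), $c_k=(-\gamma)^kc_0$. The steps $\alpha_k$ are bounded, so $e_k=O(k\gamma^k)$. Lemma 3 gives the asymptotic bound.

If the first step is an SD step, then $c_0=0$ and $\langle r_1,r_0\rangle_T=F_1\le\rho_0^2F_0$. Pairing (15) at $k=1$ with $r_0$ gives $J_1=\gamma(F_0-F_1)$. Thus $J_k=\gamma^k(F_0-F_1)$, and Lemma 3 gives the explicit bound.

For sharpness, take $T=\mathrm{diag}(1,\kappa)$ and $u_k=y_k(1,(-1)^k)$, where
$$y_0=1,\qquad y_1=\rho_0,\qquad y_{k+1}=(1+\gamma)\rho_0y_k-\gamma y_{k-1}.$$
This solves (12) with $\alpha_k=2/(1+\kappa)$. If the two roots have different moduli, the smaller is less than $\rho_0$, so the larger occurs in $y_k$. Hence $\limsup|y_k|^{1/k}=\rho$.

Finally, the stated $\gamma$ satisfies $(1+\gamma)\rho_0=2\sqrt\gamma$, which gives $\rho=\sqrt\gamma$. ∎

### Proof of Theorem 7

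Sufficiency was proved in case (i) of Theorem 5. Let $R>1$. Unless (ii) or (iii) holds, Theorem 5 supplies a counterexample with $q=1$. In the remaining cases $\omega\ge1$, so $\eta:=\omega/\bar\gamma>2$.

Take $T=I_n$ and sample one coordinate uniformly. A fixed coordinate, with $y_0=y_1=1$, follows the unforced recurrence of Lemma 2 with independent Bernoulli$(1/n)$ gains. Put $d_k=y_k-y_{k-1}$ and $z_k=y_k+\gamma d_k/\bar\gamma$. Then
$$\mathbb E[z_{k+1}^2-z_k^2]=\frac\eta n\,\mathbb E\Big[(\eta-2)y_k^2-\frac\gamma{\bar\gamma}\big(y_k^2-y_{k-1}^2+d_k^2\big)\Big].$$
Suppose that $\Sigma=\sum_{k\ge1}\mathbb Ey_k^2<\infty$. Applying the triangle inequality to $d_{k+1}=\gamma d_k-\omega t_ky_k$ gives $\sum_k\mathbb Ed_k^2\le\eta^2\Sigma/n$. Summing the display yields
$$-1\ge\frac\eta n\Big(\eta-2-\frac{\gamma\eta^2}{\bar\gamma n}\Big)\Sigma,$$
which is impossible for large $n$. ∎

### Proof of Theorem 8

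Put $g_k=T_{i_k}r_k$ and $z_k=(r_k-\gamma r_{k-1})/\bar\gamma$. The bracket in (4) equals
$$\mathcal N_k=\langle g_k,(1+\gamma)r_k-2\gamma r_{k-1}\rangle=\bar\gamma\langle g_k,2z_k-r_k\rangle .$$
The iteration is $z_{k+1}=z_k-(\hat\alpha_k/\bar\gamma)g_k$ and $r_{k+1}=\gamma r_k+\bar\gamma z_{k+1}$.

If $\mathcal N_k>0$, then $2z_{k+1}-r_k$ is the reflection of $2z_k-r_k$ in $g_k^\perp$. Otherwise the two vectors are equal. In both cases,
$$\langle z_{k+1},z_{k+1}-r_k\rangle=\langle z_k,z_k-r_k\rangle,\qquad\langle g_k,2z_{k+1}-r_k\rangle\le0.\tag{16}$$
We have $z_1=r_1$ and $z_{k+1}-r_{k+1}=\gamma(z_{k+1}-r_k)$. By induction, both sides of the equality in (16) vanish. Consequently $\|z_{k+1}\|,\|z_k\|\le\|r_k\|$, and Pythagoras' theorem gives
$$\|r_{k+1}\|^2=\|r_k\|^2-(1-\gamma^2)\|r_k-z_{k+1}\|^2=\gamma^2\|r_k\|^2+(1-\gamma^2)\|z_{k+1}\|^2.\tag{17}$$
This proves monotonicity. Using $\|g_k\|^2\le\mu_2\langle g_k,r_k\rangle$, we also get
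$$\|z_k\|^2-\|z_{k+1}\|^2=\langle z_k-z_{k+1},r_k\rangle=\frac{\langle g_k,r_k\rangle\,\mathcal N_k^+}{\bar\gamma\|g_k\|^2}\ge\frac{\mathcal N_k}{\bar\gamma\mu_2}.\tag{18}$$
If $\varrho\ge\gamma$, then $2\gamma^2+(1-\gamma^2)\varrho\le2\varrho$. Induction in (17) then shows that
$$\|z_{k+1}\|^2\le C\varrho^k\ \ (k\ge0)\quad\Longrightarrow\quad\|r_{k+1}\|^2\le2C\varrho^k\ \ (k\ge0).\tag{19}$$
The same implication holds for expectations.

**(a)** By (16), $\langle g_k,r_k-z_{k+1}\rangle\ge\langle g_k,r_k\rangle/2$. Hence $\|r_k-z_{k+1}\|^2\ge\langle g_k,r_k\rangle/(4\mu_2)$. Apply (17) and (1).

**(b)** Let $f(x)=\mathbb E_\phi\max_{i\in\phi}f_i(x)$, where $\phi$ is a uniform $\tau$-subset. Put $\psi_k=2\,\mathbb Ef(x_k)/\mu_2$. Since $T_{i_k}\succeq0$,
$$\mathcal N_k\ge2f_{i_k}(x_k)-2\gamma f_{i_k}(x_{k-1}).$$
The index $i_k$ belongs to a subset drawn independently of the past, so $\mathbb Ef_{i_k}(x_{k-1})\le\mathbb Ef(x_{k-1})$. Thus $\mathbb E\mathcal N_k\ge\mu_2(\psi_k-\gamma\psi_{k-1})$.

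Define $V_k=\mathbb E\|z_k\|^2+(\gamma/\bar\gamma)\psi_{k-1}$. By (18), $V_{k+1}\le V_k-\psi_k$. By (1) and $\|z_{k+1}\|\le\|r_k\|$, we have $V_{k+1}\le(\kappa+\gamma/\bar\gamma)\psi_k$. Together these give
$$V_{k+1}\le\Big(1-\frac1{\kappa+1/\bar\gamma}\Big)V_k .$$
Use $V_1\le\|r_0\|^2/\bar\gamma$ and (19).

**(c)** Put $m_k=\|r_k\|_W^2$ and $\hat c_k=\langle g_{k+1},r_k\rangle$. The update gives
$$\langle g_k,r_{k+1}\rangle=\gamma\hat c_{k-1}+\mathcal N_k-\mathcal N_k^+\le\gamma\hat c_{k-1}.$$
By closeness of the sketches,
$$\hat c_k\le\gamma\hat c_{k-1}+\varepsilon(m_k+m_{k+1}).\tag{20}$$
Define $\beta_0=m_0$ and $\beta_k=\gamma\beta_{k-1}+2\varepsilon m_k$. Induction gives $\hat c_k\le\beta_k+\varepsilon m_{k+1}$, and therefore $\mathcal N_k\ge(1-3\varepsilon)m_k-2\beta_{k-1}$.

For $V_k=\bar\gamma\mu_2\|z_k\|^2+4\beta_{k-1}/\bar\gamma$, inequality (18) yields
$$V_{k+1}\le V_k-2\beta_{k-1}-\Big(1-3\varepsilon-\frac{8\varepsilon}{\bar\gamma}\Big)m_k\le V_k-2\beta_{k-1}-\frac\lambda3\|z_k\|^2 .$$
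Here we used $\varepsilon\le\bar\gamma/22$ and $(1+\varepsilon)m_k\ge\lambda\|r_k\|^2$. Thus $V_k$ contracts by the stated factor. Since $V_1/(\bar\gamma\mu_2)\le6\|r_0\|^2/\bar\gamma^2$, the claim follows from (19).

**(d)** Inequality (20) with $\varepsilon=0$ gives $\hat c_k\le\gamma^k\lambda_{\max}(T)\|r_0\|^2$. Let $F_k=\|r_k\|^2$. The equality in (18), together with (2) applied to $T^{1/2}r_k$, gives
$$\bar\gamma\big(\|z_k\|^2-\|z_{k+1}\|^2\big)\ge(1+\gamma)(1-\rho_0^2)F_k-2\kappa\gamma^kF_0 .$$
Subtracting consecutive instances of (17) now gives (6) with $e_k=4\kappa\gamma^kF_0$. Apply Lemma 3. ∎
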